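# A Tweedie Formula for Jumps: Exact Probability Flow Denoising Beats Posterior Sampling in Mean Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A Consistency Trajectory Model (CTM) can return a noisy point to the data distribution by a deterministic jump along the Probability Flow (PF) ODE, or by a stochastic sampler. The outputs have the same law, but it has not been known in general which stays closer to the clean point. We answer this for exact scores, isotropic Gaussian noise and mean squared error. For every data distribution with finite second moment and every noise level, the error of the jump is at most that of posterior sampling, which is twice the minimum mean squared error (MMSE). The inequality is strict unless the data are a single point. The proof extends Tweedie's formula from denoisers to jumps, with the identity matrix replaced by a contraction.

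We also determine the cost of stochasticity $\eta$, where $\eta=0$ is the ODE and $\eta=1$ is the reverse SDE. The ratio of error to MMSE lies between $2$ and $1+\eta^2$, and both constants are optimal. For $\eta>1$, the lower bound is proved on average over the noise level. Consequences include a sharp bound on the distance between a jump and its Euler approximation, with no smoothness assumption on the data.

## 1 Introduction

Diffusion models can be decoded by a reverse-time SDE or by the PF ODE (Song et al., 2021). Consistency models learn the jump of this ODE to time zero (Song et al., 2023). CTM learns jumps between all pairs of times, and its $\gamma$-sampler inserts an adjustable amount of noise between them (Kim et al., 2024).

With exact models, all these decoders have the same marginals. They differ in how the output depends on the input, which is what matters in editing, restoration and compression. Kim et al. (2024) observe that small $\gamma$ keeps the output close to its reference. Their analysis bounds the sample variance with factors exponential in a Lipschitz constant, and it does not rank the decoders.

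The natural benchmark is posterior sampling, whose squared error is exactly twice the MMSE (Blau & Michaeli, 2018). Theis et al. (2022) showed that the PF ODE does at least as well in two cases: smooth densities in the limit of vanishing noise, and smooth densities with independent coordinates after a rotation. In these cases the jump is close to the identity or is a product of increasing maps. For general data it is neither, and its Jacobian can stretch and rotate.

This paper proves the comparison for all data with finite second moment, assuming exact scores and isotropic Gaussian noise. If $X_t=X+tZ$ and $G(\cdot,t,0)$ is the jump to time zero, then
$$
\mathbb E|X-G(X_t,t,0)|^2\le 2\,\mathbb E\big|X-\mathbb E[X\mid X_t]\big|^2 .
$$
Both sides are evaluated at the same noise level. This matters because in high dimension the MMSE can rise from almost none to almost all of the data variance under an arbitrarily small relative increase of noise.

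The inequality follows from a Tweedie formula for jumps (Theorem 1), which involves only the Jacobian of the flow in the noising direction. After rescaling, that Jacobian is a contraction for every data distribution. The formula gives more: between any two times, the denoiser moves no farther in mean square along the ODE than along the reverse SDE (Theorem 2). We then find the optimal distortion bounds at every level of stochasticity, one of them in averaged form (Theorem 4). For bounded data, we connect these samplers to the many-step limit of $\gamma$-sampling (Proposition 5).

## 2 Preliminary

Throughout, $X\sim\mu$ is a random vector in $\mathbb R^d$ with $\mathbb E|X|^2<\infty$, and $Z$ is an independent standard Gaussian. Let $p_t$ be the density of $X_t=X+tZ$. The denoiser, posterior covariance and MMSE are
$$
m_t(x)=\mathbb E[X\mid X_t=x],\qquad C_t(x)=\operatorname{Cov}(X\mid X_t=x),\qquad M(t)=\mathbb E\operatorname{tr}C_t(X_t).
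$$
We set $m_0(x)=x$ and $M(0)=0$. Differentiating the Gaussian kernel gives Tweedie's identities (Efron, 2011):
$$
m_t(x)=x+t^2\nabla\log p_t(x),\qquad \nabla m_t=C_t/t^2\succeq0. \tag{1}
$$

**Jumps.** The PF ODE is $\dot x_u=v_u(x_u)$, where $v_u(x)=(x-m_u(x))/u$. Its solution map from time $t$ to time $s<t$ is the jump $G(x,t,s)$. CTM learns the function $g$ defined by
$$
G(x,t,s)=\frac st\,x+\Big(1-\frac st\Big)g(x,t,s).
$$
Replacing $g$ by $m_t$ gives the Euler, or DDIM, step.

**Stochastic Sampling.** A *schedule* is a function $u\mapsto\eta_u\ge0$ with finitely many constant pieces. The associated sampler (see Karras et al., 2022) starts from $y_t=X_t$ and solves, for decreasing $u$,
$$
y_u=y_t-\int_u^t(1+\eta_r^2)\,v_r(y_r)\,dr+W_{\tau(u)},\qquad \tau(u)=\int_u^t2\eta_r^2\,r\,dr. \tag{2}
$$
Here $W$ is a Brownian motion independent of $(X,Z)$. The case $\eta\equiv0$ is the PF ODE. The case $\eta\equiv1$ is the reverse SDE, which samples the posterior. Lemma 10 shows that (2) has a unique solution, with $y_u\sim p_u$ and a limit $y_0\sim\mu$.

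The $\gamma$-sampler of CTM uses times $t_0>t_1>\cdots$ and independent standard Gaussians $\xi_n$:
$$
Y_{n+1}=G(Y_n,t_n,\tilde t_{n+1})+\gamma t_{n+1}\xi_n,\qquad \tilde t_{n+1}=\sqrt{1-\gamma^2}\,t_{n+1}. \tag{3}
$$

**Distortion and Variance.** The distortion of (2) is $D(t)=\mathbb E|X-y_0|^2$. For $0\le s<t$, define
$$
\begin{aligned}
S(s,t)&=\mathbb E|m_s(y_s)-m_t(y_t)|^2,\\
V(s,t)&=\mathbb E\big|m_s(y_s)-\mathbb E[m_s(y_s)\mid y_t]\big|^2,\\
\Delta(s,t)&=M(t)-M(s)=\mathbb E|m_s(y_s)|^2-\mathbb E|m_t(y_t)|^2 .
\end{aligned}
$$
Thus $V\le S$, and $V(0,t)$ is the average variance of the output for a fixed input. Since $X$ and $y_0$ are independent given $X_t$,
$$
D(t)=M(t)+S(0,t). \tag{4}
$$
Along the reverse SDE the denoiser is a martingale, so $S=V=\Delta$ and $D=2M$.

## 3 Tweedie's Formula: From Denoisers to Jumps

### 3.1 Contraction Representation of a Jump

The weak form of the first identity in (1) is
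$$
\mathbb E\langle\psi(y_t),\,y_t-m_t(y_t)\rangle=t^2\,\mathbb E\operatorname{tr}\nabla\psi(y_t). \tag{5}
$$
Call a map *admissible* if it is smooth and all its derivatives of positive order are bounded. Equation (5) holds for admissible $\psi$. It also holds for $\psi=m_t$, where both sides equal $M(t)$.

Along a path of (2), define matrices $K_u$ and weights $\rho(u)$ by
$$
\partial_uK_u=\frac{1-\eta_u^2}{u^3}\,K_u\,C_u(y_u),\quad K_t=I,\qquad
\rho(u)=\exp\Big(-\int_u^t\frac{1+\eta_r^2}{r}\,dr\Big). \tag{6}
$$
Let
$$
\bar K=\rho(s)K_s+\int_s^tK_u\,d\rho(u),
$$
omitting the first term when $s=0$. This is a convex combination of the $K_u$.

**Theorem 1 (Tweedie formula for jumps).** *Let $\mu$ have finite second moment, let the schedule take values in $[0,1]$, and let $0\le s<t$. Then $\|\bar K\|_{\rm op}\le1$. For every admissible $\psi:\mathbb R^d\to\mathbb R^d$, and also for $\psi=m_t$,*
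$$
\mathbb E\langle\psi(y_t),\,y_t-m_s(y_s)\rangle=t^2\,\mathbb E\operatorname{tr}\big(\nabla\psi(y_t)\,\bar K\big). \tag{7}
$$

For the ODE, $\bar K$ is a function of the input $x$. At $s=0$, the theorem says that, in the sense of distributions,
$$
G(x,t,0)=x+t^2\,\frac{\operatorname{div}(p_t\bar K)(x)}{p_t(x)},
$$
where the divergence is taken column by column. Putting $I$ in place of $\bar K$ gives the denoiser.

### 3.2 Jumps Beat Posterior Sampling

If $A\succeq0$ and $K$ is a contraction, then $\operatorname{tr}(AK)\le\operatorname{tr}A$, however $K$ rotates. Comparing (5) and (7) therefore gives an inequality whenever $\psi$ is the gradient of a convex function. By (1), the denoiser is such a map.

**Theorem 2 (Comparison with posterior sampling).** *Let $\mu$ have finite second moment, let the schedule take values in $[0,1]$, and let $t>0$.*

*(a) For every convex $\varphi:\mathbb R^d\to\mathbb R$ with $\nabla\varphi\in L^2(p_t)$,*
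$$
\mathbb E|\nabla\varphi(X_t)-y_0|^2\le\mathbb E|\nabla\varphi(X_t)-X|^2 .
$$

*(b) For every $0\le s<t$,*
$$
S(s,t)=\Delta(s,t)-2\,\mathbb E\operatorname{tr}\big(C_t(y_t)(I-\bar K)\big)\le\Delta(s,t).
$$

*(c) $D(t)\le2M(t)$. The inequality is strict if $\mu$ is not a point mass and $\eta_u<1$ just below $t$. In particular, it is strict for the PF ODE on every such $\mu$.*

Part (a) covers proximal maps, positive semidefinite linear filters, nearest-codeword decoders, and square-integrable Bayes denoisers of mismatched priors. Each is at least as close to the output of the ODE as it is to the true signal.

For binary data or sequences of one-hot tokens, squared distance is proportional to Hamming distance. Part (c) then says that the jump makes no more symbol errors, in expectation, than posterior sampling.

### 3.3 Distance between Jump and Denoiser

Kim et al. (2024) interpret $g$ as the denoiser plus a Taylor remainder. The next result bounds this remainder using only the optimal denoising loss.

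**Corollary 3.** *Let $\mu$ have finite second moment, let $0\le s<t$, and write $g=g(X_t,t,s)$. Then*
$$
\mathbb E|g-m_t(X_t)|^2\le M(t)-M(s), \tag{8}
$$
$$
\mathbb E|g-X|^2+W_2^2\big(\operatorname{Law}(g),\mu\big)\le2M(t). \tag{9}
$$

By (8), an Euler step started from $p_t$ differs from the exact jump by at most $(1-s/t)^2\Delta(s,t)$ in mean square. Appendix B turns this into a convergence bound. Inequality (9) concerns $g$ used as a denoiser: for every lookahead time $s$, its distortion and its squared distance from the data law together cost no more than posterior sampling.

## 4 Sampling with Stochasticity

We now determine how much fidelity the injected noise can cost, and how much variance it must create.

**Theorem 4 (Cost of stochasticity).** *Let $\mu$ have finite second moment, let $\eta$ be constant, and let $0\le s<t$.*

*(a) If $\eta\le1$, then*
$$
\eta^2\Delta(s,t)\le V(s,t)\le S(s,t)\le\Delta(s,t).
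$$

*(b) If $\eta\ge1$, then $V(s,t)\le S(s,t)\le\eta^2\Delta(s,t)$. Moreover, for every $T>s$,*
$$
\int_s^TV(s,t)\,t\,dt\ \ge\ \int_s^T\Delta(s,t)\,t\,dt .
$$

Taking $s=0$ and using (4) gives the following bounds. Section 5 shows that all four constants are optimal.

| Stochasticity | Lower bound on $D(t)$ | Upper bound on $D(t)$ |
|---|---|---|
| $0\le\eta\le1$ | $(1+\eta^2)M(t)$ | $2M(t)$ |
| $\eta\ge1$ | $2M(t)$, on average over $t^2$ uniform in $[0,T^2]$ | $(1+\eta^2)M(t)$ |

Thus a sampler with constant $\eta$ is at least as faithful as posterior sampling for all data exactly when $\eta\le1$. The next proposition expresses this range in the parameters of CTM.

**Proposition 5 (Many-step $\gamma$-sampling).** *Let $\mu$ have bounded support, and fix $0<s<t$ and $\eta\ge0$. Set*
$$
h=\frac{\log(t/s)}N,\qquad t_n=te^{-nh},\qquad 1-\gamma^2=e^{-2\eta^2h}.
$$
*Run (3) from $Y_0=X_t$ and output $G(Y_N,s,0)$. Under a suitable coupling, this output converges in $L^2$ as $N\to\infty$ to the output of (2) with schedule $\eta\mathbf 1_{[s,t]}$. Hence the limiting distortion is at most $2M(t)$ whenever*
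$$
\lim_{N\to\infty}N\gamma^2\le2\log(t/s).
$$

## 5 Extremal Examples

**Proposition 6 (Sharpness).** *Fix $0\le s<t$ and a constant $\eta\ge0$.*

*(a) For $\mu=\mathcal N(0,\sigma^2)$ on $\mathbb R$, both $S/\Delta$ and $V/\Delta$ tend to $\eta^2$ as $\sigma\to\infty$.*

*(b) Fix $c\in(s,t)$. Let $\mu$ be uniform on $\{ae_1,\dots,ae_d\}$, where $a=c\sqrt{2\log d}$. Then $S/\Delta\to1$ as $d\to\infty$. For each $T>c$, the ratio of $\int_s^TS(s,u)\,u\,du$ to $\int_s^T\Delta(s,u)\,u\,du$ also tends to $1$.*

*(c) The right side of (8) cannot be multiplied by a constant smaller than $1$.*

**Range of the Gain.** For the ODE, $D/M$ approaches $1$ in example (a) and $2$ in example (b). The gain over posterior sampling can therefore be arbitrarily close to the full 3 dB found by Theis et al. (2022), or arbitrarily close to zero.

**Other Distortions.** Theorem 2(c) does not extend to arbitrary feature distances. Give the points $0,1,100$ the masses $0.6,0.3,0.1$, and let $f=\mathbf 1_{\{1\}}$. In one dimension the jump is nondecreasing, so it outputs $1$ between the $0.6$ and $0.9$ quantiles of $X_t$.

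After division by $t$, these quantiles are $z_i+\mathbb EX/t+O(t^{-2})$, where $0<z_1<z_2$ are the Gaussian quantiles. Writing $\phi$ for the Gaussian density,
$$
\mathbb E\big[f(X)f(G(X_t,t,0))\big]=0.3^2+\frac{0.3\,(\mathbb EX-1)\big(\phi(z_2)-\phi(z_1)\big)}t+O(t^{-2}).
$$
This is below $0.3^2$ for large $t$. For posterior sampling, the same quantity is $\mathbb E\big(\mathbb E[f(X)\mid X_t]\big)^2\ge0.3^2$. Both outputs have law $\mu$, so the jump has the larger error in $f$.

## 6 Conclusion

A jump satisfies Tweedie's formula with a contraction in place of the identity. For exact scores and isotropic Gaussian noise, this makes it at least as faithful as posterior sampling in mean squared error, on all data with finite second moment. The effect of stochasticity is bounded by the two optimal constants $2$ and $1+\eta^2$.

Two questions remain open. We do not know whether the lower bound for $\eta>1$ holds at each individual noise level. We also do not have the optimal distortion bound for $\gamma$-sampling with $\gamma>0$ and a fixed number of steps.

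## A Related Works

**Distortion and Perception.** The closest earlier results are Theorems 2 and 3 of Theis et al. (2022), described in Section 1. Freirich et al. (2021) identify the best estimator with output law $\mu$ through optimal transport from the posterior mean. Ohayon et al. (2025) train a separate flow from the posterior mean and show that it does no worse than posterior sampling. Their argument uses the fact that rectification reduces transport cost (Liu et al., 2023). For the PF ODE, that fact bounds the distance from the output to the noisy input $X_t$, whereas Theorem 2 bounds the distance to the hidden signal $X$. Zilberstein et al. (2026) study the functions $g$ as denoisers and show that they trace the optimal distortion-perception curve in a Gaussian model. Inequality (9) gives a bound for general data.

**Heat Flow Transport.** The PF ODE map is, up to rescaling, the transport of Kim & Milman (2012). Bounding its Jacobian through a one-sided Hessian estimate is standard (Mikulincer & Shenfeld, 2023; Klartag & Putterman, 2023), and the contraction property of $K_u$ is an instance of that argument. Our step is to pair the contraction with the positive matrix $\nabla m_t$. Formula (7) resembles the construction of Stein kernels from transport maps (Fathi, 2019). Chewi et al. (2026) construct the flow map under a second moment assumption by approximation, as we do for (2). The idea behind (11) comes from the forward-backward martingale decomposition of Lyons & Zheng (1988).

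**Discretization Error.** Gao & Jiao (2026) determine the worst-case dimension dependence of the acceleration of the PF ODE, and of its Euler error at a fixed relative step. Bound (8) depends instead on the MMSE curve of the given distribution. Bounds in terms of this curve are known for discretizations of the reverse SDE (Aghapour & Bayraktar, 2026; Wainwright, 2026). The method of converting the error of an ODE step into a KL bound by adding noise appears in Jain & Zhang (2025).

## B Convergence of $\gamma$-sampling with Euler Jumps

Let $\hat Y_n$ follow (3) from $\hat Y_0\sim\pi$, with $g(\cdot,t_n,\tilde t_{n+1})$ replaced by an estimated denoiser $\hat m_n$. Put $\varepsilon_n^2=\mathbb E|\hat m_n(X_{t_n})-m_{t_n}(X_{t_n})|^2$.

**Corollary 7.** *Let $\mu$ have finite second moment, let $\gamma\in(0,1]$, and let $t_0>\dots>t_N>0$. Then*
$$
\mathrm{KL}\big(p_{t_N}\,\|\operatorname{Law}(\hat Y_N)\big)\le\mathrm{KL}(p_{t_0}\|\pi)+\sum_{n=0}^{N-1}\frac{(1-\tilde t_{n+1}/t_n)^2}{\gamma^2t_{n+1}^2}\big(\Delta(\tilde t_{n+1},t_n)+\varepsilon_n^2\big).
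$$
*If $t_n=t_0e^{-nh}$ and $1-\gamma^2=e^{-2\eta^2h}$ with $h,\eta\in(0,1]$, the sum is at most*
$$
\frac{35h}{\eta^2}\Big(4\,\mathcal I(X;X_{t_N/e})+\sum_n\frac{\varepsilon_n^2}{t_n^2}\Big),
$$
*where $\mathcal I$ denotes mutual information.*

For discrete data, the mutual information is at most the entropy of $\mu$, whatever the ambient dimension.

## C Proofs

### C.1 Supporting Lemmas

Write $\kappa=\eta^2$. Let $\langle a,b\rangle_u=\int\langle a,b\rangle\,p_u$, using the Frobenius product for matrices, and let $\|\cdot\|_u$ be the corresponding norm. With $\Delta_x$ denoting the Laplacian, set
$$
L_u=\Delta_x+\nabla\log p_u\cdot\nabla .
$$
Then $v_u=-u\nabla\log p_u$ and $\partial_up_u=u\Delta_xp_u=-\operatorname{div}(p_uv_u)$.

In Lemmas 8 and 9, $\mu$ has bounded support and time ranges over a compact interval $[s,t]\subset(0,\infty)$. The spatial derivatives of $m_u$ are rescaled posterior cumulants, so $m_u$ and $v_u$ are admissible, uniformly in $u$. The density $p_u$ and its derivatives have Gaussian tails.

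We use the following standard facts (Friedman, 1975, Chapter 5) on each piece of the schedule. An SDE with such a drift and with additive, possibly zero, noise depends smoothly on its initial point. Its Jacobian solves the linearized equation. The expectation of an admissible function of its endpoint is admissible in the initial point and is a classical solution of Kolmogorov's backward equation.

Say that a family $a_u(x)$ has *rate* $\alpha_u$ if
$$
\partial_ua+v_u\cdot\nabla a=\alpha_u\,u\,L_ua .
$$
Here $a$ is continuous, piecewise $C^1$ in $u$ and $C^2$ in $x$, and these derivatives grow at most polynomially in $x$, uniformly in $u$. Four examples will be used.

1. The denoiser $m_u$ has rate $1$, because $m_up_u$ and $p_u$ solve the same heat equation.

2. The identity map has rate $-1$, because $v_u=-uL_u\,\mathrm{id}$.

3. For admissible $f$, the function $k_u(x)=\mathbb E[f(y_s)\mid y_u=x]$ has rate $\kappa_u$. Its Kolmogorov equation is $\partial_uk=-(1+\kappa)v\cdot\nabla k+\kappa u\Delta_xk$.

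4. Let $z$ solve, in increasing time,
$$
dz_u=(1-\kappa_u)v_u(z_u)\,du+\sqrt{2\kappa_uu}\,dB_u. \tag{10}
$$
For admissible $\psi$, the function $w_u(x)=\mathbb E[\psi(z_t)\mid z_u=x]$ has rate $-\kappa_u$. Its equation is $\partial_uw+(1-\kappa)v\cdot\nabla w+\kappa u\Delta_xw=0$.

**Lemma 8 (Pairing).** *If $a$ and $b$ have rates $\alpha$ and $\beta$, then*
$$
\frac d{du}\langle a_u,b_u\rangle_u=-(\alpha_u+\beta_u)\,u\,\langle\nabla a_u,\nabla b_u\rangle_u .
$$

*Proof.* The continuity equation shows that the derivative is $\int(\partial_u+v_u\cdot\nabla)\langle a,b\rangle\,p_u$. This equals $\alpha u\langle L_ua,b\rangle_u+\beta u\langle a,L_ub\rangle_u$. Integration by parts gives $\langle L_ua,b\rangle_u=-\langle\nabla a,\nabla b\rangle_u$. The Gaussian tails justify both operations. ∎

**Lemma 9 (Time reversal).** *The solution of (2) with $y_t\sim p_t$ and the solution of (10) with $z_s\sim p_s$ have the same law on $[s,t]$, with marginals $p_u$.*

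*Proof.* Take $s\le a<b\le t$ and smooth, compactly supported scalar functions $f,\psi$. Form $k$ and $w$ on $[a,b]$ with $k_a=f$ and $w_b=\psi$. Pairing each with the constant $1$ shows that both equations preserve the marginals $p_u$.

The rates of $k$ and $w$ sum to zero, so $\langle\psi,k_b\rangle_b=\langle w_a,f\rangle_a$. That is,
$$
\mathbb E[f(y_a)\psi(y_b)]=\mathbb E[f(z_a)\psi(z_b)].
$$
Both processes are continuous and Markov, and the Markov property is invariant under time reversal. Their two-time marginals therefore determine their laws. ∎

**Lemma 10 (Removing bounded support).** *Let $\mu$ have finite second moment, and fix a schedule.*

*(a) Almost surely, (2) has a unique solution on $(0,t]$. It satisfies $y_u\sim p_u$. As $u\downarrow0$, both $y_u$ and $m_u(y_u)$ converge in $L^2$ to a vector $y_0\sim\mu$.*

*(b) Use a superscript $R$ for the objects built from $X^R=X\mathbf 1_{|X|\le R}$ with the same $Z$ and $W$. As $R\to\infty$, almost surely, $y^R_u\to y_u$ and $C_u^R(y_u^R)\to C_u(y_u)$ locally uniformly on $(0,t]$. For each $u\in(0,t]$, we have $m_u^R(y_u^R)\to m_u(y_u)$ in $L^2$ and $M^R(u)\to M(u)$.*

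*Proof.* The functions $m_u$ and $C_u$ are built from ratios of $\mu$-integrals of $e^{-|x-z|^2/2u^2}$ times polynomials in $z$. These integrands are bounded in $z$, locally uniformly in $(u,x)$. Since $\mu^R\to\mu$ in total variation, $m^R\to m$ and $C^R\to C$ locally uniformly.

The drift is locally Lipschitz and the noise is additive. Hence (2) has a unique maximal pathwise solution on some interval $(\zeta,t]$. For large $R$ we have $y_t^R=y_t$. Continuous dependence on the drift gives $y^R\to y$ locally uniformly on $(\zeta,t]$.

Since $v^R_u(X^R_u)=\mathbb E[Z\mid X^R_u]$, Lemma 9 gives $\mathbb E|v_u^R(y_u^R)|^2\le d$. By (2), $\mathbb E\sup_u|y_u^R|$ is bounded uniformly in $R$. Fatou's lemma shows that $y$ is almost surely bounded on $(\zeta,t]$, so $\zeta=0$. Passing to the limit gives $y_u\sim p_u$.

It follows that $\mathbb E|v_u(y_u)|^2\le d$. Thus the integral in (2) converges at $u=0$, almost surely and in $L^2$. Together with $m_u(y_u)=y_u-uv_u(y_u)$, this proves (a).

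The almost sure statements in (b) follow from the local uniform convergences above. The variable $|m_u^R(y_u^R)|^2$ has the law of $|\mathbb E[X^R\mid X_u^R]|^2$, which is at most $\mathbb E[|X|^2\mid X_u^R]$. This family is uniformly integrable, so the convergence also holds in $L^2$. Finally,
$$
M^R(u)=\mathbb E|X^R|^2-\mathbb E|m_u^R(y_u^R)|^2\to M(u).\qquad∎
$$

Consequently, $S$, $V$ and $\Delta$ converge as $R\to\infty$ for fixed $s>0$, and then as $s\downarrow0$. For $V$, note that conditioning on $y_t^R$ can be replaced by conditioning on $(X,Z)$, which does not depend on $R$.

### C.2 Proof of Theorem 1

For any vector $\xi$, equation (6) gives
$$
\frac d{du}|K_u^\top\xi|^2=\frac{2(1-\kappa_u)}{u^3}\big\langle C_u(y_u)K_u^\top\xi,\,K_u^\top\xi\big\rangle\ge0 .
$$
Since $K_t=I$, every $K_u$ with $u\le t$ is a contraction. So is $\bar K$.

Suppose first that $\mu$ has bounded support and $s>0$. Take $w$ as in example 4. By Lemma 9, identity (1) and integration by parts,
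$$
\mathbb E\langle\psi(y_t),m_s(y_s)\rangle=\langle w_s,m_s\rangle_s=\langle w_s,\mathrm{id}\rangle_s-s^2\int\operatorname{div}w_s\;p_s .
$$
Pairing $w$ with the identity map gives
$$
\langle\psi,\mathrm{id}\rangle_t-\langle w_s,\mathrm{id}\rangle_s=\int_s^t(1+\kappa_u)\,u\int\operatorname{div}w_u\;p_u\,du .
$$
The left side of (7) is therefore
$$
s^2\int\operatorname{div}w_s\;p_s+\int_s^t(1+\kappa_u)\,u\int\operatorname{div}w_u\;p_u\,du .
$$

Let $J_u$ be the Jacobian of the flow (10) from $u$ to $t$. It satisfies $J_t=I$ and
$$
\partial_uJ_u=-\frac{1-\kappa_u}{u}\,J_u\Big(I-\frac{C_u(z_u)}{u^2}\Big).
$$
Comparison with (6) shows that $J_u=(t/u)^2\rho(u)K_u$, with $K_u$ evaluated along $z$. The chain rule and Lemma 9 now give
$$
\int\operatorname{div}w_u\;p_u=\frac{t^2\rho(u)}{u^2}\,\mathbb E\operatorname{tr}\big(\nabla\psi(y_t)K_u\big).
$$
Since $\rho'(u)=(1+\kappa_u)\rho(u)/u$, substitution proves (7). This includes $\psi=m_t$, which is admissible when the support is bounded.

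For general $\mu$, Lemma 10 and Grönwall's inequality give $\bar K^R\to\bar K$ almost surely. For admissible $\psi$, the left side of (7) converges by $L^2$ convergence, and the right side converges by bounded convergence.

For the denoiser, apply (7) to $\mu^R$ with $\psi=m_t^R$. The left side again converges. The integrand on the right is $\operatorname{tr}(C_t^R\bar K^R)$, whose absolute value is at most $\operatorname{tr}C_t^R(y_t^R)$. These bounds converge almost surely, and their means $M^R(t)$ converge to $M(t)$. Generalized dominated convergence applies.

Finally, let $s\downarrow0$, using Lemma 10(a), $\|K_u\|_{\rm op}\le1$ and $\rho(s)\le s/t$. ∎

### C.3 Proof of Theorem 2

Subtracting (7) from (5) gives
$$
\mathbb E\langle\psi(y_t),\,m_s(y_s)-m_t(y_t)\rangle=t^2\,\mathbb E\operatorname{tr}\big(\nabla\psi(y_t)(I-\bar K)\big).
$$
If $A\succeq0$ has eigenpairs $(\lambda_i,e_i)$, then $\operatorname{tr}(A\bar K)=\sum_i\lambda_i\langle e_i,\bar Ke_i\rangle\le\operatorname{tr}A$. So the right side is nonnegative when $\nabla\psi$ is symmetric positive semidefinite.

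**(a)** Take $s=0$. If $\psi=\nabla\varphi$ is admissible, then
$$
\mathbb E\langle\psi(X_t),y_0\rangle\ge\mathbb E\langle\psi(X_t),m_t(X_t)\rangle=\mathbb E\langle\psi(X_t),X\rangle .
$$
This is the claim, because $\mathbb E|y_0|^2=\mathbb E|X|^2$.

For general $\varphi$ and large $\ell$, let $\varphi_\ell(x)=\inf_z\{\varphi(z)+\ell|x-z|\}$. This function is convex and $\ell$-Lipschitz, and $\nabla\varphi_\ell=\nabla\varphi$ almost everywhere on $\{|\nabla\varphi|\le\ell\}$. Hence $\nabla\varphi_\ell\to\nabla\varphi$ in $L^2(p_t)$. Mollifying $\varphi_\ell$ gives convex functions with admissible gradients that converge to $\nabla\varphi_\ell$ in $L^2(p_t)$. The inequality passes to both limits.

**(b)** Take $\psi=m_t$, so that $t^2\nabla\psi=C_t$, and use
$$
S(s,t)=\Delta(s,t)-2\,\mathbb E\langle m_t(y_t),\,m_s(y_s)-m_t(y_t)\rangle .
$$

**(c)** By (4) and part (b),
$$
2M(t)-D(t)=2\,\mathbb E\int_0^t\operatorname{tr}\big(C_t(y_t)(I-K_u)\big)\,d\rho(u),
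$$
and the integrand is nonnegative. As $u\uparrow t$, it equals
$$
(1-\kappa_{t-})\,t^{-3}\operatorname{tr}\big(C_t(y_t)^2\big)\,(t-u)+o(t-u).
$$
Every posterior is equivalent to $\mu$, so $C_t$ never vanishes unless $\mu$ is a point mass. Under the stated conditions, the integrand is therefore positive near $t$ on almost every path. Since $\rho'>0$, the inequality is strict. ∎

### C.4 Proof of Corollary 3

Take $\eta\equiv0$. For $s=0$ we have $g=y_0$, and both claims follow from Theorem 2. For $s>0$, integrating $\frac d{du}(y_u/u)=-m_u(y_u)/u^2$ gives
$$
g=\int_s^tm_u(y_u)\,\nu(du),\qquad \nu(du)=\frac{st}{t-s}\,\frac{du}{u^2}.
$$
The measure $\nu$ is a probability measure. Jensen's inequality and Theorem 2(b), applied on $[u,t]$ and on $[0,u]$, give
$$
\mathbb E|g-m_t(y_t)|^2\le M(t)-\int M\,d\nu,\qquad \mathbb E|g-y_0|^2\le\int M\,d\nu .
$$
The first bound implies (8), since $M$ is nondecreasing. The second bounds $W_2^2(\operatorname{Law}(g),\mu)$. Add the two and use $\mathbb E|g-X|^2=M(t)+\mathbb E|g-m_t(y_t)|^2$ to obtain (9). ∎

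### C.5 Proof of Theorem 4

The case $\eta=0$ is Theorem 2(b), so let $\eta>0$. By Lemma 10, we may assume that $\mu$ has bounded support and $s>0$. For the integrated inequality, this reduction also uses dominated convergence, with $V,\Delta\le\mathbb E|X|^2$.

Set $k_u(x)=\mathbb E[m_s(y_s)\mid y_u=x]$. This family has rate $\kappa$, satisfies $k_s=m_s$, and does not depend on $t$. Three applications of Lemma 8 give
$$
\begin{aligned}
\Delta&=\|m_s\|_s^2-\|m_t\|_t^2=2\int_s^tu\,\|\nabla m_u\|_u^2\,du,\\
V&=\|m_s\|_s^2-\|k_t\|_t^2=2\kappa\int_s^tu\,\|\nabla k_u\|_u^2\,du,\\
\tfrac12(S+\Delta)&=\|m_s\|_s^2-\langle m_t,k_t\rangle_t=(1+\kappa)\int_s^tu\,\langle\nabla m_u,\nabla k_u\rangle_u\,du .
\end{aligned}
$$
By Cauchy–Schwarz,
$$
V+\Delta\le S+\Delta\le(\eta+\eta^{-1})\sqrt{V\Delta}. \tag{11}
$$
The outer inequality rearranges to
$$
\big(\sqrt V-\eta\sqrt\Delta\big)\big(\sqrt V-\eta^{-1}\sqrt\Delta\big)\le0 .
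$$
For $\eta\le1$ this gives $V\ge\eta^2\Delta$, and Theorem 2(b) completes (a). For $\eta\ge1$ it gives $V\le\eta^2\Delta$. Substituting into (11) then gives $S\le\eta^2\Delta$.

It remains to prove the integrated bound. Realize all noise levels on one path, $X_u=X+B_{u^2}$. For fixed $t$, let
$$
w_u(x)=\mathbb E\,k_t\big(x+\sqrt{t^2-u^2}\,Z\big).
$$
This is example 4 with stochasticity $1$, so it has rate $-1$. Also $\nabla w_u(X_u)=\mathbb E[\nabla k_t(X_t)\mid X_u]$. Pair $w$ with $m$ and with $k$, subtract, and use $k_s=m_s$:
$$
\langle k_t,m_t-k_t\rangle_t=(\kappa-1)\int_s^tu\,\mathbb E\big\langle\nabla k_t(X_t),\nabla k_u(X_u)\big\rangle\,du .
$$
Multiply by $2t$ and integrate over $t\in[s,T]$. The resulting integrand is symmetric in $(u,t)$, so
$$
2\int_s^T\langle k_t,m_t-k_t\rangle_t\,t\,dt=(\kappa-1)\,\mathbb E\Big\|\int_s^Tu\,\nabla k_u(X_u)\,du\Big\|_F^2 .
$$
This is nonnegative for $\kappa\ge1$. The conclusion follows from
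$$
V-\Delta=\|m_t\|_t^2-\|k_t\|_t^2=2\langle k_t,m_t-k_t\rangle_t+\|m_t-k_t\|_t^2 .\qquad∎
$$

### C.6 Proof of Proposition 5

Constants in this proof may depend on $\mu,d,s,t,\eta$. On $[s/2,t]$, the velocity is globally Lipschitz in $x$, and $|v_u(x)|+|\partial_uv_u(x)|\le C(1+|x|)$. As $h\to0$,
$$
t_n-\tilde t_{n+1}=(1+\kappa)(t_n-t_{n+1})+O(h^2),\qquad \gamma^2t_{n+1}^2=\kappa(t_n^2-t_{n+1}^2)(1+O(h)).
$$
Couple $\xi_n$ to the increment $\delta W_n$ of the noise in (2) between $t_n$ and $t_{n+1}$. Expanding the jump in (3) gives
$$
Y_{n+1}=Y_n-(1+\kappa)(t_n-t_{n+1})\,v_{t_n}(Y_n)+(1+\theta_n)\,\delta W_n+r_n,
$$
where $\theta_n=O(h)$ is deterministic and $|r_n|\le Ch^2(1+|Y_n|)$.

Each $Y_n$ has law $p_{t_n}$, and the increments $\delta W_n$ are independent and centered. All partial sums of $r_n+\theta_n\delta W_n$ are therefore $O(h)$ in $L^2$. By the discrete Grönwall inequality, $Y_N$ is within $O(h)$ of the Euler–Maruyama approximation of (2). Hence $Y_N\to y_s$ in $L^2$.

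Both $Y_N$ and $y_s$ have law $p_s$. Approximating $G(\cdot,s,0)$ in $L^2(p_s)$ by Lipschitz maps gives $G(Y_N,s,0)\to G(y_s,s,0)$ in $L^2$. Finally, $N\gamma^2\to2\eta^2\log(t/s)$. The stated condition is thus $\eta\le1$, and Theorem 2(c) applies. ∎

### C.7 Proof of Proposition 6

**(a)** Here $M(u)=\sigma^2u^2/(\sigma^2+u^2)\to u^2$, and $\mathbb E|v_u(y_u)|^2\le u^2/\sigma^2$. By (2) and $m_u(y_u)=y_u-uv_u(y_u)$,
$$
m_s(y_s)-m_t(y_t)\to W_{\eta^2(t^2-s^2)}\quad\text{in }L^2 .
$$
The limit is independent of the input. So $S$ and $V$ tend to $\eta^2(t^2-s^2)$, while $\Delta\to t^2-s^2$.

**(b)** Condition on $X=ae_1$. The maximum of $Z_2,\dots,Z_d$, divided by $\sqrt{2\log d}$, tends to $1$ in probability.

If $u<c$, the first coordinate of $X_u$ is the largest with probability tending to one. Decoding to the largest coordinate shows that $M(u)=o(a^2)$, so $\mathbb E|m_u(X_u)|^2=(1-o(1))a^2$.

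If $u>c$, then with probability tending to one some $j\ge2$ has $Z_j>a/u+Z_1+1$. On this event, the posterior mass of the true point is at most $e^{-a/u}$. Now $\mathbb E|m_u(X_u)|^2=\mathbb E\langle X,m_u(X_u)\rangle$ equals $a^2$ times the mean of that mass. It is therefore $o(a^2)$.

Apply these estimates at $s$ and $t$. The triangle inequality gives $S/a^2\to1$, and also $\Delta/a^2\to1$.

For $s<u<c$ we have $\Delta(s,u)=o(a^2)$, and hence $S(s,u)=o(a^2)$ by Theorem 4. Since $S,\Delta\le4a^2$, dominated convergence proves the integrated statement.

**(c)** For $s=0$, this is (b) with $\eta=0$. For $s>0$, use the same distribution and the measure $\nu$ from Section C.4. For $u<c$, Theorem 2(b) gives $\mathbb E|m_u(y_u)-y_0|^2=o(a^2)$. For $u>c$, we have $\mathbb E|m_u(y_u)|^2=o(a^2)$. Thus $g=\nu([s,c])\,y_0+o(a)$ in $L^2$, and
$$
\frac{\mathbb E|g-m_t(X_t)|^2}{\Delta(s,t)}\to\nu([s,c])^2 .
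$$
The limit tends to $1$ as $c\uparrow t$. ∎

### C.8 Proof of Corollary 7

The exact chain (3), started from $p_{t_0}$, has marginals $p_{t_n}$. Both chains have Gaussian transitions with covariance $\gamma^2t_{n+1}^2I$. At a point $x$, their means differ by
$$
(1-\tilde t_{n+1}/t_n)\big(g(x,t_n,\tilde t_{n+1})-\hat m_n(x)\big).
$$
By (8), the last factor has squared $L^2(p_{t_n})$ norm at most $2\Delta(\tilde t_{n+1},t_n)+2\varepsilon_n^2$. The Gaussian KL formula, the chain rule and data processing give the first claim.

On the geometric grid,
$$
1-\tilde t_{n+1}/t_n\le2h,\qquad \gamma^2\ge(1-e^{-2})\eta^2h,\qquad t_{n+1}\ge t_n/e .
$$
The coefficient of the $n$th term is therefore at most $35h/(\eta^2t_n^2)$.

The intervals $(\tilde t_{n+1},t_n]$ lie above $b=t_N/e$ and cover each point at most twice. Integration by parts gives
$$
\sum_n\frac{\Delta(\tilde t_{n+1},t_n)}{t_n^2}\le2\int_b^\infty\frac{dM(u)}{u^2}\le4\int_b^\infty\frac{M(u)}{u^3}\,du=4\,\mathcal I(X;X_b).
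$$
The last equality is the I-MMSE identity of Guo et al. (2005). ∎
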